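# Integer Projection by a Single Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract**

Williams and Hooker showed that an integer variable can be projected out of a system of linear inequalities and a congruence, at the price of new congruences and finite-domain variables. We give a short proof of their theorem that keeps its moduli and domains, covers real perturbations of the right-hand sides, and uses no Chinese Remainder Theorem. We then show that, for an integral constraint matrix, any number of integer variables subject to any number of congruences can be projected out in one step. One fixes the variables modulo a suitable integer, rounds the right-hand sides once, and projects a linear programme. The proof applies Cramer's rule at a vertex and needs no induction on the variables. It follows that the value function is a minimum of finitely many, though possibly very many, translates of the linear programming value function at rounded arguments. The roundings are not nested.

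*Keywords:* integer programming, projection, congruences, value function

## 1. Introduction

We give a simpler proof of the projection theorem of Williams and Hooker [15]. Their setting is the *generalised integer programme (IP)*, which has integral data and contains linear inequalities, linear congruences and finite-domain auxiliary variables. Their main theorem [15, Theorem 2] shows how to eliminate one integer variable that occurs in one congruence. A second proof extends it to perturbed right-hand sides [15, Theorem 5]. Both proofs rest on a generalised Chinese Remainder Theorem, which is also used to merge congruences between eliminations. After $n$ eliminations one finds that a projection of a generalised IP is a generalised IP, and that the value function has roundings nested at most $n$ deep.

We first prove the one-variable theorem, perturbed and unperturbed, by a single argument (Theorem 1). The point is that its auxiliary variables involve no choice. Each one records where an arithmetic progression first meets a lower bound, and the projected inequalities say that this term meets the upper bounds.

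We then remove the iteration (Theorem 2). Once the residue of the solution vector is fixed modulo a suitable integer $q$, each right-hand side can be rounded up to a multiple of $q$. The vertices of the rounded system respect all the congruences, so what remains is linear programming (LP). A few lines thus replace the merging of congruences, the induction on the variables, and the tracking of nested perturbations. The nesting depth also drops from $n$ to one, although the number of cases can be much larger.

After reviewing earlier work, we record the LP facts that we need. We then treat one variable, several variables, and the value function in turn.

## 2. Previous Work

The elimination of integer variables by means of congruences goes back to Presburger [11] and Cooper [4]. Williams [14] brought it to IP, and Ryan [12] applied it to variable right-hand sides. Jovanović and de Moura [9] use a form of Cooper's lemma for one lower bound, one upper bound and one divisibility constraint. The idea of testing the first admissible point above a lower bound belongs to this tradition. Our contribution in Theorem 1 is only to reduce the statement of [15] to that idea directly. All of these methods remove one variable at a time.

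The closest work on removing several variables together is by Haase et al. [8]. They show that a feasible system $Ax\le b$ has an integer solution given by one of finitely many affine functions of $b$. Their proof combines Cramer's rule, bounded generators of a cone, Carathéodory's theorem, and the proximity argument of Cook et al. [3]. Of these we need only Cramer's rule. On the other hand, they obtain a formula of singly exponential size, and we claim no such bound.

The use of residues modulo a determinant goes back to Gomory [7]. Cslovjecsek et al. [5] and Eisenbrand and Rothvoss [6] fix the residue of the right-hand side in order to describe, respectively, feasibility and the integer hull by linear inequalities. Ligthart [10] treats separable convex objectives in the same spirit. We fix the residue of the solution instead. Our Lemma 1 is the standard fact, used also in [10], that dilation by a common multiple of the subdeterminants makes a polyhedron integral. We are not aware of an earlier statement of Theorem 2.

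Blair and Jeroslow [2] express the IP value function through nested roundings and without a minimum over cases. Basu et al. [1] give a corresponding elimination scheme without disjunctions. We keep the minimum over cases, as [15] does, and dispense with the nesting.

## 3. LP Projection

Let $A$ be an integral $\ell\times n$ matrix. Fourier-Motzkin elimination [13, Section 12.2] produces a nonnegative integral matrix $Y$, depending only on $A$, such that $YA=0$ and

$$
Ay\ge s \text{ has a solution } y\in\mathbb R^n \iff Ys\le 0. \tag{1}
$$

For a cost vector $c$, the LP value function is

$$
\varphi(s)=\inf\{cy \mid Ay\ge s,\ y\in\mathbb R^n\},
$$

where the infimum of the empty set is $+\infty$.

Let $\delta$ be a positive integer that is divisible by every nonzero subdeterminant of $A$. The following lemma is needed only when several variables are eliminated together.

**Lemma 1.** *Let $p$ be a positive integer, $q=p\delta$, $s\in q\mathbb Z^\ell$ and $c\in\mathbb R^n$. If $y\in\mathbb R^n$ satisfies $Ay\ge s$, then some $y'\in p\mathbb Z^n$ satisfies $Ay'\ge s$ and $cy'\le cy$.*

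*Proof.* Choose a multiple $M$ of $q$ with $|y_j|\le M$ for all $j$. Let $y'$ be a vertex that minimises the cost over the polytope

$$
\{\eta\in\mathbb R^n \mid A\eta\ge s,\ -M\le \eta_j\le M \text{ for all } j\},
$$

which contains $y$. Then $Gy'\in q\mathbb Z^n$ for a nonsingular matrix $G$ whose rows are rows of $A$ or unit vectors. Expansion along the unit rows shows that $|\det G|$ is 1 or the absolute value of a subdeterminant of $A$, so it divides $\delta$. Cramer's rule gives $y'\in (q/\delta)\mathbb Z^n=p\mathbb Z^n$. $\square$

## 4. IP Projection

We write $\lceil t\rceil_q=q\lceil t/q\rceil$ for the least multiple of $q$ that is at least $t$. Vectors are rounded componentwise.

The argument can be seen in the example of [15], whose constraints are

$$
2x_1+x_2\ge 13,\qquad -5x_1-2x_2\ge -30,\qquad -x_1+x_2\ge 5,\qquad x_1,x_2\in\mathbb Z. \tag{2}
$$

The least integer $x_1$ that satisfies the first constraint is $\frac12(13-x_2+u)$, where $u\in\{0,1\}$ makes $13-x_2+u$ even. The other two constraints bound $x_1$ from above, so this is the only value worth testing. Substituting it gives

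$$
x_2\ge 5+5u,\qquad 3x_2\ge 23+u,\qquad 13-x_2+u\equiv 0 \pmod 2,\qquad u\in\{0,1\},
$$

which is the projection found in [15].

In general, let finite disjoint sets $I$ and $K$, possibly empty, index the lower and upper bounds on an integer variable $x$. Let $x$ also satisfy $\alpha x\equiv d \pmod m$, where $\alpha,d,m$ are integers and $m>0$. Put $\beta=\gcd(\alpha,m)$ and $p=m/\beta$, and fix any integers $\lambda_\alpha,\lambda_m$ with $\lambda_\alpha m+\lambda_m\alpha=\beta$. The quantities $f_i$, $g_k$ and $d$ below may depend on the other variables, which are held fixed.

**Theorem 1** (Williams and Hooker). *Suppose that $a_i,a_k$ are positive integers, $f_i$ is an integer, and $g_k,\Delta_i,\Delta_k$ are real, for all $i\in I$, $k\in K$. Then*

*(a) there exists $x\in\mathbb Z$ such that $a_ix\ge f_i+\Delta_i$ for all $i\in I$, $-a_kx\ge g_k+\Delta_k$ for all $k\in K$, and $\alpha x\equiv d\pmod m$,*

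*if and only if*

*(b) $d\equiv0\pmod\beta$, and there exist $u_i\in\{0,\dots,a_ip-1\}$ such that*

$$
f_i+u_i\equiv \lambda_m a_i d/\beta \pmod{a_ip}\qquad\text{for all } i\in I, \tag{3}
$$

$$
a_k\bigl(f_i+u_i+\lceil\Delta_i-u_i\rceil_{a_ip}\bigr)+a_i(g_k+\Delta_k)\le 0\qquad\text{for all } i\in I,\ k\in K. \tag{4}
$$

*If $\Delta_i=\Delta_k=0$, then (4) becomes $a_k(f_i+u_i)+a_ig_k\le0$.*

*Proof.* Both (a) and (b) require that $\beta$ divide $d$, so we assume this and put $r=\lambda_md/\beta$. Then $\alpha r=d-\lambda_\alpha m(d/\beta)\equiv d\pmod m$. The congruence in (a) therefore says that $m$ divides $\alpha(x-r)$. Since $\alpha/\beta$ is coprime to $p$, this means that $x$ lies in $X=r+p\mathbb Z$. Let $x_i$ be the least member of $X$ that satisfies lower bound $i$.

Exactly one $u_i$ in the stated domain satisfies (3), and for this value $a_iX=f_i+u_i+a_ip\mathbb Z$. Taking the least member of each side that is at least $f_i+\Delta_i$, we get

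$$
a_ix_i=f_i+u_i+\lceil\Delta_i-u_i\rceil_{a_ip}.
$$

So (4), divided by $a_i$, reads $-a_kx_i\ge g_k+\Delta_k$. Thus (b) says precisely that every $x_i$ satisfies every upper bound.

(a) $\Rightarrow$ (b). The given $x$ satisfies the upper bounds, and $x_i\le x$.

(a) $\Leftarrow$ (b). Take $x=\max_i x_i$, or any sufficiently negative member of $X$ if $I$ is empty.

The last claim holds because $\lceil -u_i\rceil_{a_ip}=0$ when $0\le u_i<a_ip$. $\square$

In [15] the existence of $\lambda_\alpha,\lambda_m$ is made part of (b). Such integers always exist, and the proof works for every choice. Theorem 1 therefore contains both Theorem 2 and Theorem 5 of that paper.

## 5. Projecting Several Variables at Once

Repeated use of Theorem 1 would require us to merge the congruences that it creates. We can avoid this by rounding all the constraints together. Consider the problem

$$
\min\{x_2 \mid x_1+x_2\ge 3,\ -x_1+x_2\ge 2,\ x\in\mathbb Z^2\}, \tag{5}
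$$

for which we may take $\delta=2$. Write $x=r+y$, where $r\in\{0,1\}^2$ and $y$ has even entries. After the terms in $r$ are moved to the right, the left-hand sides are even, so the right-hand sides can be rounded up to even numbers. We now drop the restriction on $y$ and solve four LPs (Table 1).

*Table 1. The rounded LPs for problem (5).*

| $r$ | Rounded right-hand side | LP solution $y$ | $x=r+y$ |
|---|---|---|---|
| $(0,0)$ | $(4,2)$ | $(1,3)$ | $(1,3)$ |
| $(1,0)$ | $(2,4)$ | $(-1,3)$ | $(0,3)$ |
| $(0,1)$ | $(2,2)$ | $(0,2)$ | $(0,3)$ |
| $(1,1)$ | $(2,2)$ | $(0,2)$ | $(1,3)$ |

The LP solutions need not be even. They are integral, however, and this is enough to make $r+y$ feasible. The optimal value is therefore 3.

In general, let $X$ be the set of integer solutions of a finite system of linear congruences, and let $p$ be a positive common multiple of the moduli. The only property of $X$ that we use is $X+p\mathbb Z^n=X$. The procedure is as follows.

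1. Put $q=p\delta$, and choose $r\in X\cap\{0,\dots,q-1\}^n$. Following [15], we call each choice a *scenario*.
2. Replace $Ax\ge b$ by $Ay\ge\lceil b-Ar\rceil_q$.
3. Treat $y$ as continuous.

The next theorem shows that this procedure is exact.

**Theorem 2.** *Let $A$ be integral, let $p$ be a positive integer, and let $X\subseteq\mathbb Z^n$ satisfy $X+p\mathbb Z^n=X$. Put $q=p\delta$. Then for any $b\in\mathbb R^\ell$, $c\in\mathbb R^n$ and $z\in\mathbb R$,*

*(a) there exists $x\in X$ such that $Ax\ge b$ and $cx\le z$,*

*if and only if*

*(b) there exist $r\in X\cap\{0,\dots,q-1\}^n$ and $y\in\mathbb R^n$ such that $Ay\ge\lceil b-Ar\rceil_q$ and $c(r+y)\le z$.*

*Proof.* (a) $\Rightarrow$ (b). Write $x=r+y$ with $r\in\{0,\dots,q-1\}^n$ and $y\in q\mathbb Z^n$. Then $r\in X$ because $p$ divides $q$. The entries of $Ay$ are multiples of $q$, so $Ay\ge b-Ar$ implies $Ay\ge\lceil b-Ar\rceil_q$.

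(a) $\Leftarrow$ (b). By Lemma 1 we may suppose that $y\in p\mathbb Z^n$. Then $x=r+y$ lies in $X$ and satisfies $Ax\ge b$ and $cx\le z$. $\square$

We now apply this to the constraints of a perturbed generalised IP,

$$
Ax+Bw\ge b+\Delta,\qquad \mathcal C(x,w),\qquad x\in\mathbb Z^n. \tag{6}
$$

Here $A,B,b$ are integral, $\Delta$ is real, and $\mathcal C$ is a finite system of linear congruences with integer coefficients. The vector $w$ consists of the integer variables that are to be kept, including any with finite domains. Let $p$ be a positive common multiple of the moduli in $\mathcal C$, let $q=p\delta$, and let $Y$ be as in (1).

**Corollary 1.** *Let $w$ be integral, and put $f=b-Bw$. Then (6) has a solution $x$ if and only if there exist $r\in\{0,\dots,q-1\}^n$ and $u\in\{0,\dots,q-1\}^\ell$ such that*

$$
\mathcal C(r,w),\qquad f+u\equiv Ar \pmod q,\qquad Y\bigl(f+u+\lceil\Delta-u\rceil_q\bigr)\le 0. \tag{7}
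$$

*In particular, when $\Delta=0$, the projection of a generalised IP is a generalised IP.*

*Proof.* Apply Theorem 2 with $X=\{x\in\mathbb Z^n\mid\mathcal C(x,w)\}$, $c=0$ and $z=0$. By (1), system (6) is solvable if and only if $Y\lceil f+\Delta-Ar\rceil_q\le0$ in some scenario $r$. For each $r$, exactly one $u$ in the stated domain satisfies $f+u\equiv Ar\pmod q$, and then

$$
\lceil f+\Delta-Ar\rceil_q=f+u-Ar+\lceil\Delta-u\rceil_q .
$$

Since $YA=0$, this gives (7). When $\Delta=0$ the rounding in (7) vanishes. What remains is a system of linear inequalities and congruences in $w$ and the finite-domain variables $r,u$. $\square$

As in [15], the perturbations appear only in the inequalities. Note also that the multipliers $Y$ are those of the LP relaxation and are the same in every scenario.

## 6. A Value Function

Suppose now that $w$ ranges over a finite set $D$ of integer vectors. Let $v(\Delta)$ be the infimum of $cx+hw$ subject to (6) and $w\in D$. The scenarios form the finite set

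$$
S=\bigl\{(r,w)\in\{0,\dots,q-1\}^n\times D \bigm| \mathcal C(r,w)\bigr\},
$$

which does not depend on $\Delta$.

**Corollary 2.** *For every $\Delta\in\mathbb R^\ell$,*

$$
v(\Delta)=\min_{(r,w)\in S}\Bigl\{cr+hw+\varphi\bigl(\lceil b+\Delta-Ar-Bw\rceil_q\bigr)\Bigr\}, \tag{8}
$$

*where infinite values are allowed and an empty minimum is $+\infty$.*

*Proof.* Fix $w$, and apply Theorem 2 with right-hand side $b+\Delta-Bw$. The IP has a solution with $cx\le z$ exactly when one of the rounded LPs has a solution with $c(r+y)\le z$. Since $z$ is arbitrary, the two infima agree. Now add $hw$ and minimise over $w\in D$. $\square$

If the dual polyhedron $\{\pi\ge0\mid\pi A=c\}$ is empty, then $\varphi$ and $v$ take only infinite values. Otherwise let $\pi^1,\dots,\pi^T$ be its vertices. By LP duality [13], $\varphi(s)=\max_t\pi^ts$ when $Ys\le0$, and $\varphi(s)=+\infty$ otherwise. Hence

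$$
v(\Delta)=\min_{(r,w)}\ \max_{t}\ \Bigl\{cr+hw+\pi^t\lceil b+\Delta-Ar-Bw\rceil_q\Bigr\},
$$

where the minimum is over the scenarios in $S$ that satisfy $Y\lceil b+\Delta-Ar-Bw\rceil_q\le0$. This is a minimum of maxima of rounded expressions, as in [15], but no rounding occurs inside another.

For problem (5) we have $\varphi(s)=\frac12(s_1+s_2)$. The four terms of (8) coincide in pairs, leaving

$$
v(\Delta_1,\Delta_2)=\tfrac12\min\bigl\{\lceil3+\Delta_1\rceil_2+\lceil2+\Delta_2\rceil_2,\ \ \lceil2+\Delta_1\rceil_2+\lceil3+\Delta_2\rceil_2\bigr\}.
$$

The price of this form is the number of scenarios. For (2) the least admissible $\delta$ is 210, so (8) has $210^2$ terms, whereas sequential elimination in [15] needs two scenarios. We offer Theorem 2 as a proof and not as a practical algorithm.

## 7. Conclusion

We showed that the projection theorem of Williams and Hooker, with or without perturbations, reduces to locating the first term of an arithmetic progression above each lower bound. For an integral constraint matrix, one rounding and Cramer's rule then eliminate all the variables together. This proves that generalised IPs are closed under projection, with no Chinese Remainder Theorem and no induction on the variables. It also gives a value function in which the depth of rounding is one.
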